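# Blind message passing with black-box denoisers in densely connected Gaussian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message passing method is constructed for densely connected linear systems whose noise has unknown form. The setting is Code Division Multiple Access (CDMA) with Gaussian spreading codes and known signal energy; signal and noise do not depend on the codes. The method attains density evolution to any fixed accuracy, for every individual signal and noise vector and for the best denoisers in given lists. The denoisers need not be separable or continuous. For stationary ergodic binary signals and independent stationary ergodic noise, one blind detector matches every detector that uses boundedly many matrix–vector products, even one that knows both laws. With spatially coupled codes and bounded noise power, the method comes arbitrarily close to the Bayes-optimal mean square error. This holds for those processes, and for independent frames of arbitrary law when their Bayes denoisers are available. In both comparisons the competitor's channel carries an arbitrarily small amount of extra Gaussian noise.

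---

Inference in a graphical model starts from a description of how the data were produced. In communication problems the least reliable part of that description is often the noise. It may be impulsive, correlated over long times, or made of other people's transmissions. One would like to know how much an efficient receiver loses by not knowing it.

For densely connected systems the standard efficient method is the Gaussian form of belief propagation, introduced for CDMA by Kabashima [1] and now known as approximate message passing. It deteriorates when given the wrong noise level. Neirotti and Saad [2] addressed this for white Gaussian noise. Through a heuristic calculation with replicated variables, they obtained an update whose gain is computed from the received signal alone. Unknown parameters of memoryless models can now be learned with proof [3].

For models with memory, it is natural to insert a general denoiser into the iteration [4]. Ma, Zhu and Baron [5] proposed a universal one for stationary ergodic signals, with a conjectural analysis. The rigorous theory of density evolution [6,7] covers non-separable denoisers that are Lipschitz uniformly in the dimension [8,9], and discontinuous denoisers that are separable [10]. This leaves out decoders of error-correcting codes and general posterior means. Even for a prior on two antipodal points, the Lipschitz constant is proportional to the dimension. Optimality among iterative methods has been proved for memoryless models [11,12].

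In a separate development, spatial coupling [13] was found to close the gap between message passing and optimal inference in CDMA and compressed sensing [14,15]. For known memoryless models this has been proved [16–18], and the performance is given by the replica formula of Tanaka [19] and its extensions. Analogous formulas for general laws were postulated by Reeves [20].

In this article we construct messages to which any denoiser can be applied. Their joint law is contiguous to that of independent Gaussian observations of the signal and of the noise. Whatever succeeds with probability tending to one on such observations therefore also succeeds inside the iteration. For Gaussian codes and known signal energy, this has three consequences.

- Theorem 1 attains density evolution for individual signal and noise vectors, with no regularity assumption on the denoisers.
- Theorem 2 shows that ignorance of stationary ergodic laws costs nothing, for binary signals, among detectors with boundedly many matrix–vector products.
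- Theorem 3 reduces Bayes-optimal estimation with coupled codes to Gaussian denoising. It covers stationary ergodic processes and independent frames of arbitrary law and dimension, with bounded noise power.

The last two comparisons hold up to an arbitrarily small amount of added Gaussian noise.

The channel carries $K$ users over $N$ chips:
$$y=Sb+w.\tag{1}$$
The entries of $S$ are independent $\mathcal N(0,1/N)$, and the load $\beta=K/N$ is fixed. Power control is perfect, meaning $|b|^2=K$ in the Euclidean norm; binary symbols are a special case. The signal $b$ and the noise $w$ are fixed vectors, or are random and independent of $S$.

We treat the coupled system at the same time. It has signal blocks $b_1,\dots,b_L\in\mathbb R^K$ with $|b_\ell|^2=K$, and received blocks
$$y_a=\frac1{\sqrt W}\sum_{\ell\in\partial a}S_{a\ell}b_\ell+w_a,\qquad a=1,\dots,L+W-1.\tag{2}$$
Here $\partial a=\{\ell\in[1,L]:a-W<\ell\le a\}$ and $\partial\ell=\{\ell,\dots,\ell+W-1\}$. The $S_{a\ell}$ are independent copies of $S$. The case $W=L=1$ is (1).

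Throughout, $Z$ denotes a fresh standard Gaussian vector. A *denoiser* is any measurable map $f(x,t)$ that estimates a vector $u$ from $x=u+t^{-1/2}Z$. The receiver has two finite lists of denoisers, one for the signal and one for the noise. Both contain the identity. For a fixed vector $u$, the best risk in the relevant list is
$$R_u(t)=\min_f\frac{\mathbb E\,|f(u+t^{-1/2}Z,t)-u|^2}{\dim u}\le\frac1t .$$
The receiver is told neither this risk nor the best $f$. Given a finite set $\mathcal T\subset(0,\infty)$, define the nonincreasing functions
$$
\begin{aligned}
d_b(\gamma)&=\min\big(\{1\}\cup\{R_b(t):t\in\mathcal T,\ t\le\gamma\}\big),\\
J_w(\epsilon)&=\max\big(\{0\}\cup\{t-t^2R_w(t):t\in\mathcal T,\ t\le1/\epsilon\}\big).
\end{aligned}
$$
Density evolution for the mean square error is the map $e\mapsto d_b(J_w(\beta e))$.

The messages are stored as paths. An *ideal path* for $u$ is $t\mapsto tu+B(t)$, where $B$ is a standard Brownian motion; this is the observation process of stochastic localization [21]. To *append* a vector $\Xi$ with amplitude $\mu$ means to extend a path by time $\mu^2$ and increment $\mu\Xi$, interpolating with an independent Brownian bridge. If $\Xi=\mu u+Z$, the new segment is ideal. Only finitely many points of each path will be needed.

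The receiver first replaces $y_a$ by $y_a^s=y_a+\sqrt s\,z_a$, where $s>0$ and $z_a$ is standard Gaussian. It does not use $z_a$ again. It then maintains the following objects.

- For each $\ell$: a path $X_\ell$, a subspace $\mathcal P_\ell\subset\mathbb R^K$, and an estimate $\hat b_\ell\in\mathcal P_\ell$ of the projection of $b_\ell$.
- For each $a$: a path $Y_a$, a subspace $\mathcal Q_a\subset\mathbb R^N$, an estimate $\hat w_a\in\mathcal Q_a$ of the projection of $w_a$, and a number $g_a$.

The subspaces, the estimates and the $g_a$ start at zero. We write $\Pi$ and $\Pi^\perp$ for the projections onto a subspace and its complement. The residual and the estimated interference variance are
$$r_a=y_a^s-\frac1{\sqrt W}\sum_{\ell\in\partial a}S_{a\ell}\hat b_\ell,\qquad \epsilon_a=s+\frac1{NW}\sum_{\ell\in\partial a}\big(K-|\hat b_\ell|^2\big).$$
The path $Y_a$ is started by appending $y_a^s/\sqrt{\epsilon_a}$ with amplitude $1/\sqrt{\epsilon_a}$. The path $X_\ell$ starts as an ideal path of length $h$. The detector itself has $h=0$; positive $h$ is side information used only in the proof of Theorem 3. There are two kinds of update.

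A *signal step* takes a unit vector $p\perp\mathcal P_\ell$ and an estimate $\theta$ of $\langle p,b_\ell\rangle$. For every $a\in\partial\ell$, put
$$\epsilon_a'=\epsilon_a-\frac{\theta^2}{NW},\qquad \mu=\frac{\theta}{\sqrt{NW\epsilon_a\epsilon_a'}},$$
and append to $Y_a$, with amplitude $\mu$, the vector
$$\Xi=\Pi^\perp_{\mathcal Q_a}\Big(\mu r_a-\sqrt{N\epsilon_a/\epsilon_a'}\;S_{a\ell}\,p\Big)+\mu\hat w_a+\Pi_{\mathcal Q_a}Z.\tag{3}$$
Then add $p$ to $\mathcal P_\ell$ and $\theta p$ to $\hat b_\ell$. If some $\epsilon_a'<s/2$, the procedure aborts instead.

A *noise step* takes a unit vector $q\perp\mathcal Q_a$ and an estimate $\vartheta$ of $\langle q,w_a\rangle$. Put
$$\mu=\frac{\langle q,r_a\rangle-\vartheta}{\epsilon_a\sqrt N}.$$
For every $\ell\in\partial a$, append to $X_\ell$, with amplitude $\mu/\sqrt W$, the vector
$$\Xi_\ell=\sqrt N\,\Pi^\perp_{\mathcal P_\ell}S_{a\ell}^{\sf T}q+\frac{\mu}{\sqrt W}\hat b_\ell+\Pi_{\mathcal P_\ell}Z.\tag{4}$$
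Then add $q$ to $\mathcal Q_a$, $\vartheta q$ to $\hat w_a$, and $\mu^2$ to $g_a$.

Orthogonal queries also appear in [12]. Here the components along earlier directions are overwritten. This takes the place of the Onsager correction and requires no derivative of a denoiser.

In a signal step $\mu^2=1/\epsilon_a'-1/\epsilon_a$, and modulo $\mathcal Q_a$ the vector $\mu\Xi$ is the change in $r_a/\epsilon_a$. Hence $Y_a$ always has length $1/\epsilon_a$, and
$$Y_a(1/\epsilon_a)-r_a/\epsilon_a\in\mathcal Q_a.\tag{5}$$
The length of $X_\ell$ is $\gamma_\ell=h+W^{-1}\sum_{a\in\partial\ell}g_a$.

For the analysis, complete every path after the last step by an independent ideal continuation. Write
$$B_a(t)=Y_a(t)-tw_a,\qquad e_\ell=\frac{|\hat b_\ell-b_\ell|^2}{K},\qquad \bar e_a=\frac1W\sum_{\ell\in\partial a}e_\ell .$$
For random quantities, $O(\cdot)$ and $o(\cdot)$ are meant in probability under the true law $\mathbb P$. For vectors they refer to the unnormalized Euclidean norm.

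**Lemma 1.** *Let $K\to\infty$ with $\beta,W,L$ fixed, a bounded number of steps, and $s$ in a compact subset of $(0,\infty)$. The signals, the noises and $h$ are arbitrary. Each step may be chosen using the past, the true signals and noises, and an independent random seed.*

*There is a law $\mathbb P^*$, with the same distribution of the seed, under which the completed paths are independent ideal paths, independent of the seed. Under $\mathbb P^*$, their increments not yet built at a given step are independent of the past.*

*Suppose that the errors $\theta-\langle p,b_\ell\rangle$ and $\vartheta-\langle q,w_a\rangle$ are bounded in $\mathbb P^*$-probability. Then:*

1. *Events with $\mathbb P^*$-probability tending to one have $\mathbb P$-probability tending to one. Variables bounded in $\mathbb P^*$-probability are $O(1)$.*
2. *The probability of aborting tends to zero, and $\epsilon_a=s+\beta\bar e_a+o(1)$ at every step.*
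3. *At every noise step,*
$$\sqrt N\mu=\langle q,B_a(1/\epsilon_a)\rangle+O(1),\qquad \langle q,z_a\rangle=\mu\sqrt{sN}+O(1).$$

*Proof.* Regard $\sqrt s\,z_a$ as the transmission of one more user. Let $v_a$ consist of the vectors $b_\ell/\sqrt W$, $\ell\in\partial a$, followed by an extra coordinate $\sqrt{sN}$. Let $\hat v_a$ consist of the $\hat b_\ell/\sqrt W$ followed by $0$. Let $S_a$ consist of the $S_{a\ell}$ followed by the column $z_a/\sqrt N$. The $S_a$ are independent Gaussian matrices with operator norms $O(1)$. Dropping the index $a$,
$$r=w+S(v-\hat v),\qquad N\epsilon=|v|^2-|\hat v|^2 .$$
Put $\mathcal P=\bigoplus_{\ell\in\partial a}\mathcal P_\ell$, $v_\perp=\Pi^\perp_{\mathcal P}v$ and $\mathcal R=\mathcal P\oplus\mathbb Rv_\perp$. The extra coordinate ensures $sN\le|v_\perp|^2\le(s+\beta)N$.

Let $\mathcal G_i$ record, after $i$ steps, the seed, the paths built, the auxiliary Gaussians used, and the restrictions of every $S_a$ to $\mathcal R_a$ and of every $S_a^{\sf T}$ to $\mathcal Q_a$. Each direction is determined by the past. By Gaussian conditioning, as in [6,7], the matrices $\Pi^\perp_{\mathcal Q}S\,\Pi^\perp_{\mathcal R}$ are therefore conditionally independent and distributed as if $S$ were fresh.

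In a signal step, regard $p$ as a vector in the space of $v$. Given the past, (3) is Gaussian with mean
$$\mu w+\mu(\hat w-\Pi_{\mathcal Q}w)+\Pi^\perp_{\mathcal Q}S\Big[\mu(v-\hat v)-\sqrt{\frac{N\epsilon}{\epsilon'}}\,\frac{\langle p,v\rangle}{|v_\perp|^2}\,v_\perp\Big]\tag{6}$$
and covariance $\Pi_{\mathcal Q}+\alpha\Pi^\perp_{\mathcal Q}$, where
$$\alpha=\frac{\epsilon}{\epsilon'}\Big(1-\frac{\langle p,v\rangle^2}{|v_\perp|^2}\Big)>0 .$$

In a noise step, the vectors (4) followed by $\langle q,z\rangle$ form a Gaussian vector. Its mean and covariance are
$$\mu\hat v+\sqrt N\,\frac{\langle q,Sv_\perp\rangle}{|v_\perp|^2}\,v_\perp,\qquad I-\frac{v_\perp v_\perp^{\sf T}}{|v_\perp|^2}.\tag{7}$$
After the extra coordinate is deleted, this covariance has one eigenvalue $sN/|v_\perp|^2\in[s/(s+\beta),1]$. All its other eigenvalues equal one.

Thus the vectors appended at step $i$ have a positive conditional density $\pi_i$. Let $\pi_i^*$ be the density of independent ideal vectors with the same amplitudes. Set $\Lambda_i=\sum_{j\le i}\log(\pi_j/\pi_j^*)$, evaluated at the appended vectors. Define $d\mathbb P^*=e^{-\Lambda}d\mathbb P$, where $\Lambda$ is the final value.

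Under $\mathbb P^*$, every new segment is conditionally ideal and has a length determined by the past. The initial segments are ideal too, since $S_av_a\sim\mathcal N(0,\epsilon_aI)$ at the start. Take deterministic step functions $\varphi$ of compact support, one for each path. The product over paths of $\exp(\mathrm i\int\varphi\cdot dB+\frac12\int|\varphi|^2)$, with integrals over the parts built so far, is a bounded martingale. This identifies the law of the completed paths, and that of their remaining increments given $\mathcal G_i$.

We now show by induction that $\Lambda_i=O(1)$. For $E\in\mathcal G_{i-1}$ and any $C$,
$$\mathbb P(E)\le\mathbb P(\Lambda_{i-1}>C)+e^C\,\mathbb P^*(E).\tag{8}$$
The coefficient errors of the first $i$ steps are $\mathcal G_{i-1}$-measurable, so (8) shows that they are $O(1)$. Consequently
$$v-\hat v=v_\perp+O(1),\qquad \hat w=\Pi_{\mathcal Q}w+O(1),\qquad |v_\perp|^2=N\epsilon+O(\sqrt N).\tag{9}$$

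In a signal step, $\mu^2\le2/s$ and $\langle p,v\rangle=\theta/\sqrt W+O(1)$. The scalar multiplying $v_\perp$ in (6) is then $\mu+O(N^{-1/2})$, so the bracket is $O(1)$. The mean is $\mu w+O(1)$, and $\alpha=1+O(N^{-1/2})$.

In a noise step,
$$\langle q,Sv_\perp\rangle=\langle q,r-w\rangle+O(1)=\mu\epsilon\sqrt N+O(1).$$
Hence $\mu=O(1)$, and the mean in (7) is $\mu v+O(1)$.

The relative entropy of $\mathcal N(m+\Delta,\Sigma)$ with respect to $\mathcal N(m,I)$ is $\frac12|\Delta|^2+\frac12\operatorname{tr}(\Sigma-I-\log\Sigma)$. In both cases this is $O(1)$. The conditional mean of $|\log(\pi_i/\pi_i^*)|$ exceeds the relative entropy by at most $2$. So $\Lambda_i=O(1)$, which completes the induction.

Claim 1 now follows from (8) with the final $\Lambda$. Claim 2 follows from (9), applied also to the proposed updated state. By (5) and $q\perp\mathcal Q_a$,
$$\sqrt N\mu=\langle q,B_a(1/\epsilon_a)\rangle+(\langle q,w_a\rangle-\vartheta)/\epsilon_a ,$$
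which gives the first part of claim 3. The second part is the extra coordinate of (7). ∎

It remains to obtain directions and coefficients from the denoisers. Fix a small $\kappa>0$ and an integer $M$. A path $X$ for a vector $u$ can be *read at* $t\in\mathcal T$ once its length is at least $t+3\kappa$. First form $M$ inputs
$$x_i=\frac{X(t+\kappa)}{t+\kappa}+\Big(\frac1t-\frac1{t+\kappa}\Big)^{1/2}Z_i ,$$
with the $Z_i$ taken from the seed. Apply every listed denoiser to every input. Let $F$ be the output nearest to $[X(t+2\kappa)-X(t+\kappa)]/\kappa$. Selection on an independent part of a Gaussian observation is a standard device in aggregation [22].

**Lemma 2.** *(a) Let $F_1,\dots,F_k$ be independent of $Z$, and let $F$ be the one nearest to $u+\kappa^{-1/2}Z$. Then $|F-u|\le\min_i|F_i-u|+\xi$, where $\mathbb E\xi^2\le C\kappa^{-1}\log(2k)$ and $C$ is absolute.*

*(b) Let $M\to\infty$, with the logarithm of the number of outputs being $o(\dim u)$. Reading an ideal path at $t$ gives $|F-u|^2/\dim u\le R_u(t)+\kappa$ with probability tending to one.*

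*Proof.* (a) Let $F_*$ be nearest to $u$. Let $\xi$ be $2\kappa^{-1/2}$ times the largest modulus of a component of $Z$ along one of the directions $F_i-F_*$. Then
$$|F-u|^2-|F_*-u|^2\le2\kappa^{-1/2}\langle F-F_*,Z\rangle\le\xi\,(|F-u|+|F_*-u|).$$
The moment bound is the usual one for a maximum of $k$ Gaussians.

(b) Write $x_i=u+t^{-1/2}G_i$. Then $G_i=\rho G+\sqrt{1-\rho^2}\,Z_i$, where $G$ is standard Gaussian and $\rho^2=t/(t+\kappa)$. Let $A$ be the set of values of $G_i$ for which the best denoiser has error at most $R_u(t)+\kappa/2$ per coordinate. By Markov's inequality, $A$ has probability at least $p_0=\kappa/(\kappa+2/t)$.

Borell's reverse hypercontractive inequality [23] states that, in any dimension and for any Borel sets,
$$\Pr(G\in E,\ G_1\in A)\ge[\Pr(G\in E)\Pr(G_1\in A)]^{1/(1-\rho)} .$$
Take for $E$ the set on which $\Pr(G_1\in A\mid G)\le M^{-1/2}$. It follows that all $M$ inputs miss $A$ with probability at most $M^{-(1-\rho)/2}/p_0+e^{-\sqrt M}$. Now apply (a). ∎

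The detector reads each path once at every available $t\in\mathcal T$, in increasing order, until no further reading is possible. Put $\tau=t+2\kappa$.

- After reading $X_\ell$, it makes a signal step with $p$ along $\Pi^\perp_{\mathcal P_\ell}F$ and $\theta=\langle p,X_\ell(\tau+\kappa)-X_\ell(\tau)\rangle/\kappa$.
- After reading $Y_a$, it makes a noise step with $q$ along $\Pi^\perp_{\mathcal Q_a}(Y_a(\tau)-\tau F)$ and $\vartheta=\langle q,Y_a(\tau+\kappa)-Y_a(\tau)\rangle/\kappa$.

The step is omitted if the projected vector vanishes. Each $S_{a\ell}$ and each transpose is applied to at most $|\mathcal T|$ vectors.

**Lemma 3.** *Fix $\beta,W,L,\mathcal T$ and $\eta\in(0,1)$. There are $\kappa,M,c,K_0>0$ such that the following holds for $K\ge K_0$, lists of length at most $e^{cK}$, $s\in[\eta,1/\eta]$, $h\ge0$, and all signals and noises. With probability at least $1-\eta$, the final state satisfies, for all $\ell$ and $a$,*
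$$e_\ell\le d_{b_\ell}(\gamma_\ell-\eta)+\eta,\qquad g_a\ge J_{w_a}(s+\beta\bar e_a+\eta)-\eta.\tag{10}$$
*The detector also obtains vectors $q_a^*$ with $|q_a^*|\le1$ which, on the same event, satisfy*
$$\langle q_a^*,z_a\rangle\ge\sqrt N\,(\sqrt{sg_a}-\eta).\tag{11}$$

*Proof.* Fix $\kappa$ small in terms of $\beta,\mathcal T,\eta$. It suffices to show that the probability tends to one along any sequence of instances with $K,M\to\infty$ and $e^{o(K)}$ outputs per reading.

All readings are defined on the completed paths, whether or not they are performed. The direction obtained at $t$ depends only on the seed and on its own path up to $t+2\kappa$. Under $\mathbb P^*$, the coefficient error of each of these finitely many readings is therefore $\mathcal N(0,1/\kappa)$. Thus Lemma 1 applies, and the conclusion of Lemma 2(b) holds for all readings under $\mathbb P$.

At termination every $t\le\gamma_\ell-3\kappa$ has been read on $X_\ell$, and its output $F$ lies in $\mathcal P_\ell$. Since $\hat b_\ell=\Pi_{\mathcal P_\ell}b_\ell+O(1)$,
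$$|\hat b_\ell-b_\ell|\le\min\big(|F-b_\ell|,\sqrt K\big)+O(1).$$
This gives the first inequality in (10).

Likewise, every $t\le1/\epsilon_a-3\kappa$ has been read on $Y_a$. For small $\kappa$ this includes every $t\le1/(s+\beta\bar e_a+\eta)$. Fix such a $t$. Let $\mathcal Q$ be the span of the directions $q_i$ obtained up to and including this reading. It contains
$$Y_a(\tau)-\tau F=B_a(\tau)+\tau(w_a-F).$$
Each $q_i$ is determined at a path time $\tau_i\le\tau$. After that time $\langle q_i,B_a(\cdot)\rangle$ is a scalar Brownian motion under $\mathbb P^*$, so it varies by $O(1)$ on $[\tau_i,2/s]$. Claim 3 of Lemma 1 gives
$$Ng_a\ge|\Pi_{\mathcal Q}B_a(\tau)|^2-O(\sqrt N)\ge|B_a(\tau)|^2-\tau^2|w_a-F|^2-O(\sqrt N).$$
Thus $g_a\ge\tau-\tau^2(R_{w_a}(t)+\kappa)-o(1)$. For small $\kappa$ this proves the second inequality in (10).

Finally, take $q_a^*=g_a^{-1/2}\sum_i\mu_iq_i$, summed over all noise steps of block $a$, or $q_a^*=0$ if $g_a=0$. Then (11) follows from claim 3. ∎

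Taking $W=L=1$, $h=0$ and $s=\eta=\delta/2$ proves the first result.

**Theorem 1.** *Fix $\beta$, a finite set $\mathcal T$ and $\delta\in(0,1)$. There are $M,c,K_0>0$ with the following property. Take $K\ge K_0$, any two lists of at most $e^{cK}$ denoisers, any $b$ with $|b|^2=K$, and any $w\in\mathbb R^N$. On the Gaussian system (1), with probability at least $1-\delta$, the error $e=|\hat b-b|^2/K$ satisfies*
$$e\le d_b\big(J_w(\beta e+\delta)-\delta\big)+\delta.\tag{12}$$
*The detector uses at most $2|\mathcal T|$ products with $S$ or $S^{\sf T}$, at most $M|\mathcal T|$ calls to each denoiser, and $O(K)$ further operations per call.*

The right side of (12) is nondecreasing in $e$, so $e$ is at most its largest fixed point. For binary $b$, Lemma 1 also gives the bit error rate. At any $t\in\mathcal T$ reached by $X$, the signs of $X(t)$ are wrong in a fraction $\Pr(\mathcal N(0,1)>\sqrt t)+o(1)$ of the positions.

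If $|w|^2=\sigma_0^2N$, the best linear shrinkage gives $t-t^2R_w(t)=1/(\sigma_0^2+1/t)$. At $1/t=\beta(1-|\hat b|^2/K)$ this is the large-system value of the gain in [2]. In Theorem 1 the list may just as well contain the decoder of an interfering transmitter or a trained network.

We next remove the need to supply denoisers. For a real stationary ergodic process $u$, let $m_u(t)\le1/t$ be the least mean square error in estimating $u_0$ from the whole sequence $x_i=u_i+t^{-1/2}Z_i$, $i\in\mathbb Z$. No moment of $u$ is needed, since estimating $u_0$ is equivalent to estimating $Z_0$. Put
$$d(\gamma)=m_b(\gamma),\qquad J(\epsilon)=\epsilon^{-1}-\epsilon^{-2}m_w(1/\epsilon).\tag{13}$$

A *window denoiser* has the form $f(x)_i=x_i-\phi(x_{i-k},\dots,x_{i+k})$, and is the identity near the ends. Here $\phi$ is a finite rational combination of indicators of rational boxes. Enumerate these, starting with $\phi=0$ and repeating entries if necessary, so that the $j$th costs $O(j)$ operations per coordinate. The *window lists* consist of the first $\lceil\log K\rceil$ entries.

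By the ergodic theorem, the error per coordinate of each window denoiser converges in $L^1$ to a constant. By martingale convergence and the density of the $\phi$ in $L^2$, the infimum of these constants is $m_u(t)$. For each fixed $t$, the window lists therefore satisfy
$$R_u(t)\le m_u(t)+o(1).\tag{14}$$
Each constant is continuous in $t$, so the nonincreasing function $m_u$ is left-continuous. Hence $d$ is left-continuous and $J$ is right-continuous.

We also have $J(\epsilon)=\mathbb E\rho_\epsilon^2$, where $\rho_\epsilon=\epsilon^{-1/2}\mathbb E[Z_0\mid x]$. This is positive because $\mathbb E[Z_0\arctan x_0]>0$. If further noise $\sqrt{\epsilon'}Z'$ is added, $\rho_{\epsilon+\epsilon'}$ is the conditional expectation of any convex combination of $\rho_\epsilon$ and $Z_0'/\sqrt{\epsilon'}$. Optimizing the combination gives Stam's inequality [24],
$$1/J(\epsilon+\epsilon')\ge1/J(\epsilon)+\epsilon'.\tag{15}$$
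In particular $J$ is strictly decreasing. The same inequality holds for finite random vectors, with $J$ averaged over coordinates.

Density evolution with both laws known, started at $e=1$, converges to
$$e_*=\sup\{e\in(0,1]:e\le d(J(\beta e))\},\qquad\sup\emptyset=0 .$$

**Theorem 2.** *In the Gaussian system (1), let $b$ and $w$ be initial segments of independent stationary ergodic processes, with $b_i=\pm1$ and $w_i$ real.*

*(a) A single detector, independent of both laws and using $O(K^2\log K)$ arithmetic operations, has $|\hat b-b|^2/K\le e_*+o(1)$ for every such pair.*

*(b) Fix $s>0$ and $T$. Any randomized detector that sees $y+\sqrt s\,z$, and accesses $S$ only through $T$ adaptive products with $S$ or $S^{\sf T}$, has error at least $e_*-o(1)$ per user. It may know both laws and perform unlimited computation.*

*Proof.* (a) Use Theorem 1 with the window lists, $\delta=1/\nu$ and $\mathcal T_\nu=\{1/\nu,2/\nu,\dots,\nu\}$. Let $\nu\to\infty$ through powers of two, slowly enough that the theorem applies and $M|\mathcal T_\nu|\le\log K$. This gives the stated cost.

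Let $x\in(e_*,1]$, so that $d(J(\beta x))<x$. By one-sided continuity there are dyadic $t,t'>0$ with
$$\beta x<1/t',\qquad t<J(1/t'),\qquad d(t)<x .$$
By (14), with probability tending to one, no $e$ in a fixed neighbourhood of $x$ satisfies (12). For any $\xi>0$, finitely many such neighbourhoods cover $[e_*+\xi,1]$. Since (12) also gives $e\le1+\delta$, the claim follows.

(b) We first record a fact about lists. Let $m_u$ be continuous at $t$. Suppose polynomially many candidates are computed from an ideal path for $u$ on $[0,t]$ and from independent randomness. Then all of them have error at least $m_u(t)-o(1)$ per coordinate.

Suppose instead that, along a subsequence, some candidate has error at most $m_u(t)-\xi$ with probability at least $p_0>0$. Add a window denoiser with limiting error at most $m_u(t)+p_0\xi/2$. Select among all candidates by Lemma 2(a), using a further time $\kappa$ of the path. The endpoint of an ideal path is a sufficient statistic, so $m_u(t+\kappa)\le m_u(t)-p_0\xi/2$ for every $\kappa>0$. This contradicts continuity.

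We may assume $e_*>0$. Monotonicity then gives $e_*\le d(J(\beta e_*))$. By (15) we can choose continuity points $\lambda^*$ of $m_w$ and $\gamma^*$ of $d$ with
$$\beta e_*<1/\lambda^*<s+\beta e_*,\qquad J(1/\lambda^*)<\gamma^*<J(\beta e_*).$$
In particular $d(\gamma^*)\ge e_*$.

Orthonormalize the competitor's queries on each side, and use them as the directions of signal and noise steps, with $W=L=1$ and $h=0$. Choose $\theta$ to be a point of $\mathbb Z+\frac12$ nearest to $\langle p,b\rangle$. Choose $\vartheta$ so that $\langle q,r\rangle-\vartheta$ is such a point nearest to $\langle q,r-w\rangle$. Call these half-integers the *advice*. The coefficient errors are at most $\frac12$, so Lemma 1 applies, uniformly in $b$ and $w$. With probability tending to one, all advice has modulus at most $N$.

All amplitudes are nonzero, so the appended vectors can be recovered from the paths and the advice. Equation (3) then determines $\Pi^\perp_{\mathcal Q}Sp$, while $\Pi_{\mathcal Q}Sp$ is known from earlier products with $S^{\sf T}$. Equation (4) determines $S^{\sf T}q$ in the same way. Thus the competitor's run is a function of its seed, the advice and the paths built so far.

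There are only polynomially many possible advice strings of this size. Trying them all produces lists containing the estimates of the actual run. Under $\mathbb P^*$, the pair $(b,X)$, the pair $(w,Y)$ and the seed are independent. The fact about lists therefore applies to estimates of $b$ that use $X$ only up to $\gamma^*$, and to estimates of $w$ that use $Y$ only up to $\lambda^*$. By Lemma 1 its conclusions hold under $\mathbb P$.

We show by induction that, with probability tending to one, the two path lengths stay below $\gamma^*$ and $\lambda^*$. This holds initially. After a signal step, the list bound for $\hat b$ gives
$$\epsilon\ge s+\beta d(\gamma^*)-o(1)>1/\lambda^* .$$
After a noise step, consider $F=\big(Y(\lambda^*)-\sqrt N\sum_i\mu_iq_i\big)/\lambda^*$. By claim 3 of Lemma 1 and the independence of later increments, $\sqrt N\mu_i=\langle q_i,B(\lambda^*)\rangle+O(1)$. Hence
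$$|F-w|^2/N=(\lambda^*-g)/\lambda^{*2}+o(1).$$
The list bound gives $g\le J(1/\lambda^*)+o(1)<\gamma^*$, which completes the induction. The competitor's output thus uses $X$ only up to $\gamma^*$, so its error is at least $d(\gamma^*)-o(1)\ge e_*-o(1)$. ∎

The value $e_*$ can exceed the error of optimal inference, which may use the whole matrix. Coupling removes this gap. Let $\mathrm{MMSE}(\delta)$ be the least mean square error per user in (2), for an estimator that knows the codes, both laws and all $y_a+\sqrt\delta\,z_a$. From now on, the detector finishes by projecting each $\hat b_\ell$ onto the ball of radius $\sqrt K$. This cannot increase its error.

**Theorem 3.** *Fix $\beta,\sigma>0$ and $\delta\in(0,1)$. There are $W,L$ with $W\le\delta L$, constants $n_0,c,K_0$, and parameters of the detector, all depending only on $\beta,\sigma,\delta$, such that on the coupled Gaussian system (2)*
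$$\frac1{KL}\sum_\ell\mathbb E|\hat b_\ell-b_\ell|^2\le\mathrm{MMSE}(\delta)+\delta\tag{16}$$
*in each of the following cases. In both, signal and noise are independent and the mean noise power per chip is at most $\sigma^2$.*

*(a) Every block consists of $n\ge n_0$ frames, and $K\ge K_0$. The signal frames are independent, with an arbitrary common law on the sphere of radius $\sqrt{K/n}$ in $\mathbb R^{K/n}$. The noise frames are independent, with an arbitrary common law on $\mathbb R^{N/n}$. The lists have length at most $e^{cK}$ and contain, in unknown positions, the framewise posterior means of these laws.*

*(b) The concatenated signal and noise blocks are segments of processes as in Theorem 2. The window lists are used, and $K$ is sufficiently large depending on the processes.*

The cost is $O(K^2)$, plus a bounded number of calls to each denoiser and $O(K)$ operations per call. In (a), the number of frames required depends neither on their laws nor on their dimension.

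*Proof.* Take $W=\nu$, $L=\nu^2$, $\mathcal T=\mathcal T_\nu$ and $\eta=1/\nu$, with the constants of Lemma 3. The detector uses $s=\delta/2$. Define $d_\nu$ and $J_\nu$ as in (13), but from the least mean square errors per coordinate of the whole signal vector and the whole noise vector. Call the lists *adequate* if, with probability at least $1-1/\nu$,
$$R_{b_\ell}(t)\le d_\nu(t)+\frac1\nu,\qquad t-t^2R_{w_a}(t)\ge J_\nu(1/t)-\frac1\nu$$
for all $\ell$, $a$ and $t\in\mathcal T_\nu$.

In case (b), adequacy for large $K$ follows from (14), since a finite segment cannot be denoised better than the infinite process. In case (a), the risk of the posterior mean on a block is an average of $n$ independent terms with the required mean. The error in a frame is $t^{-1/2}(Z-\mathbb E[Z\mid x])$, so each term has second moment at most $48/t^2$, whatever the law. Chebyshev's inequality gives adequacy for $n\ge n_0(\nu)$.

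It remains to prove (16) for all large $\nu$ and all adequate lists. Suppose there are counterexamples for infinitely many $\nu$. By Helly's theorem we may assume that $d_\nu\to d$ and $J_\nu\to J$ pointwise on $(0,\infty)$. The limits are nonincreasing, and comparison with linear estimators gives
$$0\le d(\gamma)\le\min(1,1/\gamma),\qquad\frac1{\epsilon+\sigma^2}\le J(\epsilon)\le\frac1\epsilon .$$
By (15), $J$ is strictly decreasing.

For $s,g>0$ and $h\ge0$, introduce the potential
$$U_{s,h}(g)=\frac1\beta\int_s^\infty(J(\epsilon)-g)_+\,d\epsilon+\int_0^{h+g}d(\gamma)\,d\gamma .$$
For independent bits and white Gaussian noise this is Tanaka's potential [19], up to normalization. It is continuous, diverges as $g\downarrow0$, and is nondecreasing for $g\ge J(s)$. Let $\Phi(s,h)$ be its minimum and $g(s,h)\le J(s)$ its smallest minimizer.

The first term of $U_{s,h}$ is differentiable because $J$ is strictly decreasing. The second is concave, so it can have no corner at a minimizer. Hence $d$ is continuous at $h+g$ for every minimizer $g$.

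We claim that the detector, run with any fixed $s$ and $h$, satisfies as $\nu\to\infty$
$$\min_ag_a\ge g(s,h)-o(1),\qquad\max_\ell e_\ell\le d(h+g(s,h))+o(1).\tag{17}$$
This is threshold saturation. The argument is a version of the potential method of [16,25] that needs no smoothness.

Fix a small $\zeta>0$ and set $d=1$ on $(-\infty,0]$. Put
$$\tilde d(\gamma)=d(\gamma-\zeta)+\zeta,\qquad j(x)=\big(J(s+\beta x+\zeta)-\zeta\big)_+ .$$
By (10), adequacy and the convergence of the monotone curves, with probability tending to one we have $e_\ell\le\tilde d(\gamma_\ell)$ and $g_a\ge j(\bar e_a)$ for all $\ell,a$. The sequence $(e_\ell)$, extended by zero, is then one of the sequences $x:\mathbb Z\to[0,2]$ that vanish for $\ell\le0$ and obey
$$x_\ell\le\tilde d\Big(h+\frac1W\sum_{a=\ell}^{\ell+W-1}j(\bar x_a)\Big),\qquad\bar x_a=\frac1W\sum_{\ell=a-W+1}^ax_\ell .$$

Let $x$ now be the pointwise supremum of all such sequences. By monotonicity it is one of them. So is its shift to the right, and therefore $x$ is nondecreasing. The numbers $j(\bar x_a)$ decrease to a limit $\underline g$, and every $g_a\ge\underline g$.

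Take $g>\underline g$. Put $j_a=\min(j(\bar x_a),g)$ and $\Gamma_\ell=h+W^{-1}\sum_{a=\ell}^{\ell+W-1}j_a$. Exchanging sums and using $x_\ell\le\tilde d(\Gamma_\ell)$ gives
$$\sum_a\bar x_a(j_a-j_{a+1})=\sum_\ell x_\ell(\Gamma_\ell-\Gamma_{\ell+1})\le\int_{h+\underline g}^{h+g}\tilde d .\tag{18}$$
For $j_{a+1}<t\le j_a$, the set $\{x'\ge0:j(x')>t\}$ has length at most $\bar x_{a+1}\le\bar x_a+2/W$. For $t\ge j(0)$ it is empty. Integrating this length over $t\in(\underline g,g)$ and using (18), we obtain
$$\tilde U(\underline g)\le\tilde U(g)+\frac{2g}W,\qquad \tilde U(g):=\int_0^\infty(j(x')-g)_+\,dx'+\int_0^{h+g}\tilde d .$$

As $\zeta\downarrow0$, $\tilde U$ converges to $U_{s,h}$ locally uniformly on $(0,\infty)$. Its first term is nonincreasing and becomes arbitrarily large near zero. Take $g=g(s,h)$, the smallest minimizer of $U_{s,h}$. For small $\zeta$ and large $W$, the last inequality prevents $\underline g$ from lying a fixed distance below $g$. This proves the first part of (17). The second follows from the continuity of $d$ at $h+g(s,h)$.

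Finally, an area argument in the manner of [17,26] shows that no estimator does better. Let $\mathbf b$ be the whole signal, and let $\mathbf y^s$ and $\mathbf X(h)$ be the concatenated observations. Define
$$\mathcal I_\nu(s,h)=\frac2{KL}\,I\big(\mathbf b;\mathbf y^s,\mathbf X(h)\mid\text{codes}\big).$$
Let $\mathcal M_\nu(s,h)$ be the corresponding least mean square error per user. Let $\mathcal J_\nu(s)$ be the Fisher information per chip of $\mathbf y^s$ given the codes. The Guo–Shamai–Verdú identity [27] and de Bruijn's identity [24] state that
$$\partial_h\mathcal I_\nu=\mathcal M_\nu,\qquad-\partial_s\mathcal I_\nu(s,0)=\frac{J_\nu(s)-\mathcal J_\nu(s)}{\beta_\nu},$$
where $\beta_\nu=\beta L/(L+W-1)\to\beta$. Revealing the $w_a$ gives $\mathcal I_\nu(s,0)\le1/s$. Discarding $\mathbf y^s$ gives $\mathcal I_\nu(s,H)\ge\int_0^Hd_\nu$.

The detector uses $z_a$ only through $y_a^s$, so (17) yields
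$$\limsup\mathcal M_\nu(s,h)\le d(h+g(s,h)),\qquad\liminf\mathcal J_\nu(s)\ge g(s,0).\tag{19}$$
For the second bound, the total Fisher information is $s^{-1}\mathbb E|\mathbb E[\mathbf z\mid\mathbf y^s,\text{codes}]|^2$. This is at least $\mathbb E[2s^{-1/2}\langle G,\mathbf z\rangle-|G|^2]$ for every bounded $G$ computed by the detector at $h=0$. Take $G_a=\sqrt{Ng(s,0)}\,q_a^*$ and use (11) and (17). The exceptional event contributes $o(1)$ per chip, by Cauchy–Schwarz.

Keeping the minimizer fixed while increasing $s$ shows that, almost everywhere,
$$-\partial_s\Phi(s,0)\ge\big(J(s)-g(s,0)\big)/\beta .$$
The function $\Phi(\cdot,0)$ is nonnegative and nonincreasing. Integrate over $[\delta,s_1]$, use (19) and Fatou's lemma, and let $s_1\to\infty$. This gives
$$\limsup\mathcal I_\nu(\delta,0)\le\Phi(\delta,0).$$

The function $\Phi(\delta,\cdot)$ is concave and Lipschitz, with derivative $d(h+g(\delta,h))$ almost everywhere. For $0<h<H$, the first bound in (19) therefore gives
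$$\limsup\int_h^H\mathcal M_\nu(\delta,h')\,dh'\le\Phi(\delta,H)-\Phi(\delta,h).$$
Since $\mathcal M_\nu$ is nonincreasing in $h$,
$$\int_0^Hd_\nu\le\mathcal I_\nu(\delta,0)+h\,\mathcal M_\nu(\delta,0)+\int_h^H\mathcal M_\nu(\delta,h')\,dh' .$$
Moreover $\Phi(\delta,H)\le U_{\delta,H}(1/\delta)\le\int_0^Hd+1/(\delta H)$. Combining these bounds and letting $H\to\infty$,
$$\liminf\mathcal M_\nu(\delta,0)\ge\frac{\Phi(\delta,h)-\Phi(\delta,0)}h\ge d\big(h+g(\delta,h)\big).$$

Along some sequence $h\downarrow0$, $g(\delta,h)$ tends to a minimizer $g_1\in(0,J(\delta)]$ of $U_{\delta,0}$. As $d$ is continuous there, $\liminf\mathcal M_\nu(\delta,0)\ge d(g_1)$. The difference $U_{\delta/2,0}-U_{\delta,0}$ is strictly decreasing on $(0,J(\delta)]$, so $g(\delta/2,0)\ge g_1$. By (17), the detector's mean error is at most
$$d\big(g(\delta/2,0)\big)+o(1)\le d(g_1)+o(1)\le\mathcal M_\nu(\delta,0)+o(1).$$
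Since $\mathcal M_\nu(\delta,0)=\mathrm{MMSE}(\delta)$, this contradicts the choice of counterexamples. ∎

The proof uses only adequacy, so denoisers with sufficiently small excess risk can replace the exact posterior means.

The result also controls the posterior marginals. By orthogonality, the mean square distance per user between the output and the posterior mean of the original coupled channel is at most $\mathrm{MMSE}(\delta)-\mathrm{MMSE}(0)+\delta$. For binary signals, the bit error rate of its signs exceeds the optimum by at most the square root of this quantity.

In summary, for Gaussian spreading codes the self-calibration sought in [2] extends from one unknown variance to the whole law of a stationary ergodic noise. For individual noise vectors it extends to the best of any given list of denoisers. The reason is that suitably constructed messages behave as Gaussian observations of entire vectors, and not merely coordinate by coordinate. The proofs rely on known signal energy and on noise that does not depend on the codes, and they do not cover the binary chips used in [2]. The constants come from compactness arguments, and the behaviour of the detector at practical sizes has not been tested.

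---

[1] Y. Kabashima, J. Phys. A **36**, 11111 (2003).

[2] J. P. Neirotti and D. Saad, *Improved message passing for inference in densely connected systems*, Europhys. Lett. **71**, 866 (2005).

[3] U. S. Kamilov, S. Rangan, A. K. Fletcher and M. Unser, IEEE Trans. Inf. Theory **60**, 2969 (2014).

[4] C. A. Metzler, A. Maleki and R. G. Baraniuk, IEEE Trans. Inf. Theory **62**, 5117 (2016).

[5] Y. Ma, J. Zhu and D. Baron, IEEE Trans. Signal Process. **64**, 5611 (2016).

[6] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[7] M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[8] R. Berthier, A. Montanari and P.-M. Nguyen, Inf. Inference **9**, 33 (2020).

[9] Y. Ma, C. Rush and D. Baron, IEEE Trans. Inf. Theory **65**, 7367 (2019).

[10] K. R. R. Ranasinghe, T. Takahashi and G. T. F. de Abreu, arXiv:2610.08256 (2026).

[11] M. Celentano, A. Montanari and Y. Wu, *The estimation error of general first order methods*, Proc. COLT (2020).

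[12] A. Montanari and Y. Wu, *Statistically optimal first order algorithms: a proof via orthogonalization*, arXiv:2201.05101 (2022).

[13] S. Kudekar, T. Richardson and R. Urbanke, IEEE Trans. Inf. Theory **57**, 803 (2011).

[14] K. Takeuchi, T. Tanaka and T. Kawabata, IEEE Trans. Inf. Theory **61**, 1768 (2015).

[15] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun and L. Zdeborová, Phys. Rev. X **2**, 021005 (2012).

[16] D. L. Donoho, A. Javanmard and A. Montanari, IEEE Trans. Inf. Theory **59**, 7434 (2013).

[17] J. Barbier, N. Macris, M. Dia and F. Krzakala, IEEE Trans. Inf. Theory **66**, 4270 (2020).

[18] P. Pascual Cobo, K. Hsieh and R. Venkataramanan, *Bayes-optimal estimation in generalized linear models via spatial coupling*, IEEE Trans. Inf. Theory (2024).

[19] T. Tanaka, IEEE Trans. Inf. Theory **48**, 2888 (2002).

[20] G. Reeves, *Additivity of information in multilayer networks via additive Gaussian noise transforms*, Proc. Allerton Conf. (2017).

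[21] R. Eldan, Geom. Funct. Anal. **23**, 532 (2013); A. El Alaoui and A. Montanari, IEEE Trans. Inf. Theory **68**, 7423 (2022).

[22] A. Nemirovski, *Topics in non-parametric statistics*, Lecture Notes in Math. **1738** (Springer, 2000).

[23] C. Borell, Math. Z. **180**, 225 (1982); for the two-function form, E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov, Israel J. Math. **154**, 299 (2006).

[24] A. J. Stam, Inf. Control **2**, 101 (1959).

[25] A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, IEEE Trans. Inf. Theory **60**, 6943 (2014).

[26] C. Méasson, A. Montanari and R. Urbanke, IEEE Trans. Inf. Theory **54**, 5277 (2008); A. Montanari and D. Tse, Proc. IEEE Information Theory Workshop (2006).

[27] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).
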